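# Local Set-Theoretic Neuro-Adaptation with Bounded Feedback Guarantees Confinement Only on Acyclic Follower Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-theoretic neuro-adaptive control keeps an error below a prescribed bound by driving the weights with a barrier $\psi$ that diverges at the bound. This letter determines when this works in a higher-order leader-follower team whose members use only their own neighborhood errors. For bounded feedback, including sliding mode feedback, confinement holds for all networks with bounded features and a bias if and only if the follower graph is acyclic. On every graph with a cycle, even one two-way link, there is a tanh network for which an open set of initial conditions with large weights escapes in finite time, whatever the gains and the barrier. If a barrier $\alpha$ is added to the feedback on a graph with a cycle, confinement holds for all bounded time-varying features if and only if $\int d\alpha/\psi$ diverges at the bound. The escape is traced to a billiard whose oblique reflections amplify the weights.

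## I. Introduction

A neural network approximates unknown dynamics only on a compact set, so a neuro-adaptive controller must keep the state in that set while it learns. The set-theoretic method [2], [3] does this for a single plant without singular feedback. A restricted potential raises the learning rate as the error approaches a user-defined bound.

Chaudhari, Nath and Bera [1] bring this method to higher-order teams on directed graphs, together with sliding mode control and the modular deep networks of [4]. Two ingredients of their work are not local. The control contains a corrective signal built from the inverse of the pinned Laplacian, and the analysis evaluates the potential at a norm of all the errors. They leave unknown connectivity for future work. This raises a basic question: does a restricted potential still confine the team when each follower uses only its own error?

Without a barrier, the recognized obstacle to local adaptation is asymmetry of the Laplacian. Convergence is known on undirected graphs [5] and acyclic graphs [6], while [7] obtains ultimate bounds on digraphs by leakage. The designs in [8], [9] avoid the obstacle by changing the architecture. Prescribed bounds on digraphs are obtained in [10] with a barrier in the feedback and no learning. These results do not decide the question above, and its answer turns out not to depend on symmetry.

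The contributions are as follows.

1. For bounded feedback and bounded features with a bias, confinement is guaranteed exactly on acyclic follower graphs (Theorem 1). On all other graphs, a suitable network escapes from large initial weights, robustly with respect to the initial data and the features.
2. For arbitrary bounded time-varying features, an integral test gives the exact strength of feedback barrier that restores confinement (Theorem 2).
3. For agents of order at least two, no such smooth feedback barrier guarantees synchronization for all bounded features on a graph with a cycle (Theorem 3).
4. On a directed triangle, every network with continuous nonzero features escapes from suitable large weights once the prescribed bound is small (Theorem 4).

Approximating steep potentials by billiards is a known technique for Hamiltonian systems [11], and the energy gain used here is a form of Fermi acceleration [12]. The reflection rule that arises is that of the numbers game [13]. Since the present system is not Hamiltonian, the required limit is proved directly.

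*Notation:* $\|\cdot\|$ is the Euclidean norm, $\underline 1$ is the vector of ones, and $\mathbf e_k$ is a coordinate vector. The letters $c,C$ denote positive constants that may change between occurrences.

## II. Mathematical Preliminaries

The follower graph has adjacency matrix $A=[a_{ij}]$ with $a_{ii}=0$, where $a_{ij}>0$ denotes an edge $j\to i$. Let $L$ be its Laplacian, let $B=\mathrm{diag}(b_i)$ contain the leader weights, and put $H=[h_{ij}]=L+B$. Every follower is assumed reachable from the leader. A two-way link counts as a cycle. The following facts about M-matrices are standard [14].

**Lemma 1.** Every principal submatrix $H_S$ of $H$ has a nonnegative inverse, and $H_S^{-1}\underline 1>0$. If $S$ is strongly connected, every entry of $H_S^{-1}$ is positive.

**Definition 1.** A *learning barrier* with bound $\mu>0$ is an odd, continuous, nondecreasing function $\psi:(-\mu,\mu)\to\mathbb R$ whose restricted potential $\Psi(r)=\int_0^r\psi$ tends to infinity as $|r|\to\mu$.

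## III. Multi-agent System Dynamics

Follower $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^M$ and dynamics

$$\dot x_i^m=x_i^{m+1}\ (m<M),\qquad \dot x_i^M=f_i(x_i,t)+u_i+\omega_i(t).\tag{1}$$

The leader has the same form, with $\dot x_0^M=f_0(x_0,t)$. All $f_i$ are continuous, the $\omega_i$ are bounded and measurable, and $x_0$ exists for all $t\ge0$.

Let $s(x)=\sum_{m<M}\lambda_mx^m+x^M$, where $\lambda_1,\dots,\lambda_{M-1},1$ are the coefficients of a Hurwitz polynomial. Define

$$e_i=\sum_ja_{ij}(x_j-x_i)+b_i(x_0-x_i),\qquad r_i=s(e_i),\qquad z_i=s(x_0-x_i).$$

Then $r=Hz$. The objective is $|r_i(t)|<\mu$ for all $i$ and $t$. Unequal bounds reduce to this case by scaling the rows of $H$. While the objective holds, $x_0-x_i$ is bounded, because it is the response of a stable filter to $z_i$.

## IV. Controller Design

The local set-theoretic controller is

$$u_i=v_i(e_i)-\hat W_i^\top\rho_i(x_i,t),\qquad \dot{\hat W}_i=-K_i\,\rho_i(x_i,t)\,\psi_i(r_i).\tag{2}$$

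Here $K_i$ is symmetric positive definite and $\psi_i$ is a learning barrier. The *features* $\rho_i\in\mathbb R^l$ are the outputs of the last hidden layer. They are always bounded, continuous in $x$ and measurable in $t$. Their dependence on $t$ represents the evolution of the inner layers.

The feedback $v_i$ is called *bounded* if it is measurable and bounded on bounded sets. An example is the feedback of [1],

$$v_i=\frac1{h_{ii}}\sum_{m<M}\lambda_me_i^{m+1}+\gamma_1r_i+\gamma_2\,\mathrm{sgn}(r_i).\tag{3}$$

With (3), the law (2) is the per-agent control and output-layer law of [1] without the corrective signal.

Solutions are Filippov solutions that are maximal in the region $\max_i|r_i|<\mu$. A solution is *confined* if it exists for all $t\ge0$. Otherwise it *escapes* at a finite time $t_e$. In that case $\limsup_{t\to t_e}\max_i|r_i|=\mu$, since otherwise the solution could be continued.

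Adaptation has no effect where the features vanish, which motivates the following condition.

**Assumption 1 (bias).** There are vectors $\nu_i$ with $\nu_i^\top\rho_i\ge1$ everywhere. One nonzero constant feature suffices.

**Theorem 1.** Consider (1) and (2) with bounded feedback.

(a) If the follower graph is acyclic and Assumption 1 holds, every solution is confined.

(b) If the graph has a cycle and $l\ge2$, there are $\varepsilon>0$ and features $\rho_i^*(x)$, depending only on $H,\mu,\lambda,K_i$ and $x_0(0)$, with the following property. Let $\sup_{x,t}\|\rho_i(x,t)-\rho_i^*(x)\|\le\varepsilon$ for all $i$. Then Assumption 1 holds. Yet for all drifts, disturbances, learning barriers and bounded feedbacks, there is a nonempty open set of initial conditions from which every solution escapes, with unbounded weights and control. Such features are realized by tanh networks with two frozen hidden layers.

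*Proof:* See Appendices I and III.

**Remark 1.** If the corrective signal $-H^{-1}A\,[\hat W_i^\top\rho_i]_i$ of [1] is retained, then $\dot r_i=h_{ii}\hat W_i^\top\rho_i$ plus a locally bounded term. Under Assumption 1, Appendix I then gives confinement on every graph. Thus that signal can be dropped without losing the guarantee exactly when the graph is acyclic.

A local remedy is to put a barrier in the feedback as well. The next result says how strong it must be.

**Theorem 2.** Let $\psi_i=\psi$, and let $v_i$ be a bounded feedback plus $\alpha(r_i)$, where $\alpha:(-\mu,\mu)\to\mathbb R$ is an odd increasing bijection. Every solution is confined, for all bounded time-varying features, if and only if the graph is acyclic or

$$\int^{\infty}\frac{dV}{\psi(\alpha^{-1}(V))}=\infty.\tag{4}$$

*Proof:* See Appendix IV.

For $\alpha\sim(\mu-r)^{-a}$ and $\psi\sim(\mu-r)^{-b}$, condition (4) reads $a\ge b$. Even then, confinement does not bring synchronization.

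**Theorem 3.** Let $M\ge2$, and let $S$ be a strongly connected component with at least two followers. Let $f_i=f_0$ be smooth and autonomous, let $\omega_i=0$, and let $x_0$ be periodic and nonconstant. Suppose that $\psi_i=\psi$ is smooth on $(0,\mu)$, that $v_i$ is smooth on $\{0<r_i<\mu\}$, and that $v_i(0)=0$ in the Filippov sense. For every $\mu'\in(0,\mu)$ there are smooth bounded features $\rho_i(x)$ for which $S$ and the followers upstream of it have a periodic solution with $\mu'<r_i(t)<\mu$ for all $i\in S$ and all $t$.

*Proof:* See Appendix V.

Theorems 2 and 3 do not impose Assumption 1. The necessity of (4) is proved with features that oscillate ever faster in time.

### The escape mechanism

Replacing $(\rho_i,\hat W_i)$ by $(K_i^{1/2}\rho_i,K_i^{-1/2}\hat W_i)$ and dividing errors and weights by $\mu$, we may take $K_i=I$ and $\mu=1$. With $w_i$ denoting the new weights,

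$$\dot z_i=\rho_i^\top w_i+g_i,\qquad \dot w_i=-\rho_i\psi_i(r_i),\qquad r=Hz.\tag{5}$$

Here $g_i$ collects the drifts, the disturbance, the terms in $\lambda_m$ and $-v_i$. For bounded feedback it is bounded on finite time intervals, independently of the weights.

Let $S$ be a strongly connected component. Its *ancestors* are the other followers with a path to $S$. The vector $H_S^{-1}r_S$ differs from $z_S$ by a linear function of the ancestors' $z_j$. It therefore satisfies (5) with $H_S$ in place of $H$, and with $g$ changed by a linear function of the ancestors' $\dot z_j$. We call this the *reduced system* and again write $z$ for its state.

Given bounded, Lipschitz, nonvanishing $\phi_i:\mathbb R\to\mathbb R^l$, define a *billiard* in the box $|r_i|\le1$, where $r=H_Sz$. In the interior, $w$ is constant and $\dot z_i=\phi_i(z_i)^\top w_i$. At a wall $|r_i|=1$, only $w_i$ changes:

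$$w_i\ \mapsto\ w_i-\frac{2\dot r_i}{h_{ii}\|\phi_i(z_i)\|^2}\,\phi_i(z_i).\tag{6}$$

This reverses the incoming rate $\dot r_i$. A trajectory is *regular* if its endpoints are interior and it has finitely many collisions, each at a single wall with $\dot r_i\ne0$.

**Definition 2.** A compact set $\mathcal K$ of states $(z,w)$, with $z$ interior and $w\neq0$, is an *amplifier* if from each of its points a regular trajectory leads to a state $(z,\Lambda w)$ with $\Lambda\ge2$ and $(z,w)\in\operatorname{int}\mathcal K$.

Scaling $w$ only rescales time. It thus suffices to find such a set, with $\Lambda\ge4$ and relative interior, in a section transverse to the flight and to the scaling of $w$. One then thickens it by short flights and by scalings between $1/2$ and $2$.

**Lemma 2.** Let the billiard have an amplifier $\mathcal K$. There are $\varepsilon,C>0$ such that, for all learning barriers, every $G$, and all sufficiently large $V$, the reduced system has no solution on $[0,C/V]$ with

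$$(z(0),w(0)/V)\in\mathcal K,\qquad |r_i|<1,\qquad |g_i|\le G,\qquad \|\rho_i-\phi_i(z_i)\|\le\varepsilon .$$

*Proof:* See Appendix II.

**Remark 2.** The initial weights in Theorem 1(b) are large relative to the gains. If $f_i=W_i^\top\rho_i$, then (5) also holds for $\hat W_i-W_i$. Escape therefore also occurs from $\hat W_i(0)=0$, for plants that the network represents exactly.

**Remark 3.** Projection onto large balls is not a remedy. For each edge $j\to i$ of a cycle, choose a point lying on the wall $r_i=1$ and on no other wall. Choose them so that each follower has different coordinates at its two points. Take positive scalar features that equal $1$ for $i$ and exceed $2h_{ii}/a_{ij}$ for $j$ at that point. Select the edge whose tail $j$ has the largest projection radius $R$ on the cycle. Start close to its point, with $w_j=-R$ and the other weights zero. Then $\dot r_i\ge h_{ii}R-C$ for a short time, so the wall is reached if $R$ is large.

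## V. An Exact Example

On some graphs no special network is needed. Consider three followers, each of which sees the leader and its predecessor on a directed ring with unit weights. Then $r_i=2z_i-z_{i-1}$.

**Theorem 4.** On this graph, let each $\rho_i$ be continuous and nonzero at $(x_0(0),0)$. There is $\mu_0>0$ such that, for every $\mu<\mu_0$ and all drifts, disturbances, learning barriers and bounded feedbacks, a nonempty open set of initial conditions escapes. For constant features, $\mu_0=\infty$.

*Proof:* Take the constant vectors $\phi_i=K_i^{1/2}\rho_i(x_0(0),0)$. Suppose the billiard reaches $(1,r_2,r_3)$ with velocity $\dot r=(y_1,y_2,y_3)$. By (6), it leaves with velocity $(-y_1,y_1+y_2,y_3)$.

Suppose that the next wall is $r_3=-1$, and apply the symmetry $(r_1,r_2,r_3)\mapsto-(r_3,r_1,r_2)$ there. The velocity map is

$$y\mapsto(-y_3,\ y_1,\ -y_1-y_2).$$

Its characteristic polynomial is $X^3-X-1$. The real root $\Lambda=1.3247\ldots$ has eigenvector $(1,\Lambda^{-1},-\Lambda)$. The other roots have modulus $\Lambda^{-1/2}$, so this direction attracts.

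Along this direction, the flight time is $\tau=(1+r_3)/\Lambda$ and the position map is

$$(r_2,r_3)\mapsto(\tau-1,\ -r_2-\Lambda^2\tau).$$

Its fixed point has $\tau=2/(1+\Lambda+\Lambda^2)$. The flight then runs from approximately $(1,-0.51,-0.35)$ to $(0.51,0.35,-1)$, which confirms the assumed order of walls. The linear part of the position map has characteristic polynomial $X^2+\Lambda X+\Lambda^{-1}$, whose roots also have modulus $\Lambda^{-1/2}$.

The components of $w_i$ orthogonal to $\phi_i$ are constant, so they contract under normalization. The normalized return map therefore has an attracting fixed point, with growth $\Lambda$ per collision. A small ball in a mid-flight section and a high iterate give an amplifier.

The tolerance $\varepsilon$ of Lemma 2 does not depend on $\mu$. If $\mu$, the elapsed time and the first $M-1$ components of $x_0(0)-x_i(0)$ are small, the features stay within $\varepsilon$ of $\phi_i$. Lemma 2 then applies. ∎

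## VI. Conclusion

With bounded feedback, a restricted potential in a local learning rate guarantees confinement for all bounded features with a bias exactly on acyclic follower graphs. On a cycle, each follower's response to its own bound can accelerate the next follower. A design of the form (2) for unknown connectivity and arbitrary bounded features therefore needs a feedback barrier satisfying (4). Whether a weaker feedback barrier suffices for frozen smooth features remains open.

## Appendix I: Proof of Theorem 1(a)

Suppose that, on a finite interval $[0,t_e)$,

$$\dot r=h\rho^\top w+g,\qquad \dot w=-\rho\psi(r),$$

where $r$ is scalar, $h>0$, $|g|\le G$, $\rho$ is bounded and $\nu^\top\rho\ge1$. We claim that $\Psi(r)$ and $w$ are bounded. Put

$$\mathcal V_\pm=1+\Psi(r)+\tfrac h2\|w\pm G\nu/h\|^2,\qquad\text{so that}\qquad \dot{\mathcal V}_\pm=\psi(r)(g\mp G\nu^\top\rho).$$

Thus $\dot{\mathcal V}_+\le C$ for $r\ge-\frac12$, and $\dot{\mathcal V}_-\le C$ for $r\le\frac12$. Starting with the sign of $r(0)$, use $\mathcal V_+$ until $r=-\frac12$ and $\mathcal V_-$ until $r=\frac12$, alternately.

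The square roots of $\mathcal V_\pm$ differ by at most a constant. Between switches $k$ and $k+1$ they are therefore at most $C(k+1)$, and so is $|\dot r|$. These switches are thus at least $c/(k+1)$ apart. Since the harmonic series diverges, there are finitely many switches, and the claim follows.

Now order the followers so that all edges point forward. If $\dot z_j$ is bounded on $[0,t_e)$ for all $j<i$, the claim applies to $r_i$ with $h=h_{ii}$. It bounds $\Psi_i(r_i)$, $w_i$ and hence $\dot z_i$. By induction, escape is impossible. ∎

## Appendix II: Proof of Lemma 2

Use the time $\tau=Vt$ and replace $w$ by $w/V$. Then

$$z_i'=\rho_i^\top w_i+g_i/V,\qquad w_i'=-\rho_i\psi_i(r_i)/V^2.$$

Given $\varepsilon$, require $V$ to be so large that $G/V\le\varepsilon$ and $\psi_i(1-\varepsilon)/V^2\le\varepsilon$.

Fix a regular billiard trajectory. We show that solutions which start within $\varepsilon$ of it, and exist for its duration, end within $o(1)$ of its endpoint as $\varepsilon\to0$. All estimates are uniform in the barriers and in $G$.

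Outside the layers $|r_i|\ge1-\varepsilon$, the equations are $O(\varepsilon)$ perturbations of free flight. By Gronwall's inequality and transversality, a layer is first entered within $o(1)$ of the first collision, in both time and state.

Let this collision be at $r_i=1$, with incoming rate $y>0$. Put $\beta=h_{ii}\|\phi_i\|^2$ at the collision point. From the entry time, define

$$I=\int\psi_i(r_i)V^{-2}\,d\tau,\qquad E=\big(\Psi_i(r_i)-\Psi_i(1-\varepsilon)\big)V^{-2}.$$

Consider the solution while it remains in the layer, $I\le3y/\beta$, and the elapsed time is at most $\sqrt\varepsilon$. Then $z$ and the other weights change by $o(1)$, while $w_i$ changes by $-\phi_iI+o(1)$. Since $E'=r_i'I'$ and $I'\ge0$,

$$r_i'=y-\beta I+o(1),\qquad E=I\big(y-\tfrac12\beta I+o(1)\big).\tag{7}$$

Monotonicity of $\psi_i$ gives $0\le E\le\varepsilon I'$. In particular, $I\le2y/\beta+o(1)$. There are three consecutive ranges of $I$:

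- For $I\le y/(2\beta)$, we have $r_i'\ge y/3$.
- For $y/(2\beta)\le I\le3y/(2\beta)$, we have $E\ge y^2/(4\beta)$, so $I'\ge c/\varepsilon$.
- For $I\ge3y/(2\beta)$, we have $r_i'\le-y/3$.

Each range lasts $O(\varepsilon)$. Hence neither provisional bound is reached, and the solution leaves the layer. At exit $E=0$ and $I>y/(2\beta)$, so (7) gives $I=2y/\beta+o(1)$. This is (6) up to $o(1)$, and the exit is transversal. Repeating the argument for the remaining collisions proves the assertion.

By compactness of $\mathcal K$, one $\varepsilon$ and one bound $\bar\tau$ on the duration serve all its points. In the original variables, a state with $(z,w/V)\in\mathcal K$ thus leads, within time $\bar\tau/V$, to a state with $(z,w/V')\in\mathcal K$ and $V'\ge2V$. By iteration, $w$ would be unbounded on $[0,2\bar\tau/V]$. ∎

## Appendix III: Proof of Theorem 1(b)

Take a strongly connected component $S$ with $n\ge2$ followers. Write $H$ for $H_S$ and put $\xi=H^{-1}\underline1$. We build an amplifier in which follower $1$ sets the team moving down and follower $n$ sets it moving up again, much faster.

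**Step 1: Reference paths.** Number $S$ so that each $k\ge2$ has an in-neighbor $j<k$. Let $U^k$ have first $k$ entries $H_{\{1,\dots,k\}}^{-1}\underline1$ and remaining entries zero. For $k\ge2$, put $c_k=-(HU^{k-1})_k>0$.

Define $Y$ by $Y(0)=0$ and $\dot Y=U^1$ on $[0,1]$. For $k\ge2$, let $\dot Y$ move linearly from $U^{k-1}+(2c_k/h_{kk})\mathbf e_k$ to $U^k$ on $[k-1,k-1+\Delta]$, and let it equal $U^k$ until time $k$. Set $\sigma_1=1$ and $\sigma_k=-(HY(k-1))_k>0$ for $k\ge2$.

For $k\ge2$, the gap $\sigma_k+(HY)_k$ is nonincreasing until time $k-1$. There it vanishes, and its slope jumps from $-c_k$ to $c_k$. For every $k$, the gap increases on $[k-1,k]$ and afterwards has slope $1$ outside the interpolation intervals. For small $\Delta$, all gaps are therefore positive except at the stated instants.

For small $\theta>0$, put $z^+=\xi-\theta H^{-1}\sigma$ and $z(t)=z^+-\theta Y(t)$. Then $r=\underline1-\theta(\sigma+HY)$. Each follower $k\ge2$ rests until its single collision at $r_k=1$, and then moves down.

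Repeat this construction with reversed signs and an ordering that starts at follower $n$. It gives an upward path from a point $z^-=-\xi+\theta H^{-1}\sigma'$, where $\sigma'>0$ and $\sigma_n'=1$.

For small $\theta$, we have $z(n)>z^-$ componentwise. Since the open box is convex, the downward path can be continued inside it, with Lipschitz velocity and all $\dot z_k<0$, so that eventually $\dot z=-(z-z^-)$.

Define $Q_k$ by $Q_k(z_k(t))=-\dot z_k(t)$ while follower $k$ moves. Extend it by zero below $z_k^-$ and by a constant above $z_k^+$. It is Lipschitz, positive above $z_k^-$, and equal to $\max(z-z_k^-,0)$ near $z_k^-$. The upward path likewise gives functions $P_k$, positive below $z_k^+$ and equal to $\max(z_k^+-z,0)$ near $z_k^+$.

**Step 2: Features.** Let $T$ be large and put $\ell=\theta/h_{nn}$. Modify the functions of follower $n$ as follows:

- For $z\ge z_n^--\ell/4$, replace $Q_n$ by $\max(Q_n,1/T)$.
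- In the *fast zone* $z\le z_n^--\ell/2$, set $(P_n,Q_n)=(T^5,T^{10})$.
- Between these regions, interpolate both functions linearly.

Make the mirror-image modification of $(Q_1,P_1)$ around and above $z_1^+$. Set

$$\phi_1=(P_1,T^5Q_1),\qquad \phi_n=(T^5P_n,Q_n),\qquad \phi_k=(P_k,Q_k)\ \text{ otherwise}.$$

Write the velocity field of follower $k$ as $F_k=\phi_k^\top w_k=p_kP_k+q_kQ_k$.

**Step 3: Sections.** Put $\delta_1=\delta_n=T^{-12}$, and $\delta_k=T^{-3}$ otherwise. Let $\mathcal D^+$ be the compact set defined by

$$z_1=z_1^+,\qquad q_1=-1,\qquad -T^{-3}\le p_1\le T^{-13},$$

and, for $k\ne1$,

$$z_k^+-\delta_k\le z_k\le z_k^++T^{-1},\qquad F_k(z_k^+-\delta_k)\ge0,\qquad |p_k|,|q_k|\le T^{-4}.$$

Its mirror image $\mathcal D^-$ is defined by

$$z_n=z_n^-,\qquad p_n=1,\qquad -T^{-13}\le q_n\le T^{-3},$$

and, for $k\ne n$,

$$z_k^--T^{-1}\le z_k\le z_k^-+\delta_k,\qquad F_k(z_k^-+\delta_k)\le0,\qquad |p_k|,|q_k|\le T^{-4}.$$

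We show that $\mathcal D^+$ is carried into the relative interior of $\mathcal D^-$, after the weights are divided by $T^5(1+o(1))$. All estimates are uniform on $\mathcal D^+$ as $T\to\infty$.

**Step 4: Descent.** Before its collision, follower $k\ne1$ has speed $O(T^{-4})$ and cannot pass below $z_k^+-\delta_k$. Hence $0\le P_k\le\delta_k$ at that collision.

By (6), the collision subtracts from $(p_k,q_k)$ a bounded positive multiple of $(P_k,Q_k)$, or of $(T^{10}P_n,Q_n)$ if $k=n$. Since $Q_k(z_k^+)=2\theta c_k/h_{kk}$, an incoming rate $\theta c_k+o(1)$ gives $q_k=-1+o(1)$.

By induction over the $n-1$ transversal collisions, the trajectory converges to the downward reference path on every fixed time interval. After these collisions, all $q_k=-1+o(1)$, the coefficient $p_1$ is unchanged, and

$$-CT^{-3}\le p_k\le T^{-4}\quad(1<k<n),\qquad -CT^{-2}\le p_n\le T^{-4}.\tag{8}$$

**Step 5: Waiting.** Fix a small $\eta>0$, independent of $T$. After a fixed time, all $z_k$ lie in $(z_k^-,z_k^-+\eta)$.

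For $k\ne n$, the upper bound on $p_k$ is $o(\delta_k)$. Thus

$$F_k(z)\le-\tfrac12(z-z_k^-)\qquad\text{on }[z_k^-+\delta_k/2,\ z_k^-+\eta].$$

Below $z_k^-$ we have $|F_k|\le CT^{-3}$. Over a further time of order $T$, follower $k$ therefore stays within $\eta$ of $z_k^-$. After time $O(\log T)$ it satisfies

$$z_k^--CT^{-2}\le z_k\le z_k^-+\delta_k/2,\qquad F_k(z_k^-+\delta_k)<0.\tag{9}$$

Lowering $z_n$ cannot lower any other $r_k$. For small $\theta$ and $\eta$, the only accessible wall is thus $r_n=-1$. It is met at $z_n=z_n^--\ell+O(\eta)$, inside the fast zone.

Below $z_n^-+\eta$ we have $P_n\le CTQ_n$, so (8) gives $-2Q_n\le F_n\le-Q_n/2$. Follower $n$ therefore reaches the wall after a time between $cT$ and $CT$, by which time (9) holds.

**Step 6: Reversal.** In the fast zone, $\phi_n=T^{10}(1,1)$. The other speeds are $O(1)$, so (6) maps $(w_n^1,w_n^2)$ to $(-w_n^2,-w_n^1)+O(T^{-10})$. Since $(p_n,q_n)=(T^5w_n^1,w_n^2)$, the new coefficients are

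$$\bar p=T^5(1+o(1)),\qquad \bar q=-T^{-5}p_n+O(T^{-10}).$$

By (8),

$$-2T^{-14}\le\bar q/\bar p\le CT^{-12}.\tag{10}$$

Below $z_n^-$ we have $Q_n\le T^5P_n$, so now $F_n\ge\bar pP_n/2$. Follower $n$ returns to $z_n^-$ in time $O(T^{-5})$, with no further collision.

Divide all weights by $\bar p$. The coefficients of the other followers become $O(T^{-5})$. Together with (9) and (10), this gives every inequality defining $\mathcal D^-$ strictly.

The mirror argument returns the state to the relative interior of $\mathcal D^+$. Fixing a large $T$ gives an amplifier. If $l>2$, pad $\phi_k$ with zeros and restrict the extra weights to a unit ball. They are constant in the billiard and contract under normalization.

**Step 7: The team.** Put $\rho_i^*(x)=K_i^{-1/2}\phi_i\big(s(x_0(0)-x)/\mu\big)$ for $i\in S$, and take nonzero constants for the other followers. The sum of the entries of $\phi_i$ has a positive lower bound, so Assumption 1 holds for all nearby features.

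Start the ancestors with small errors and weights of norm below one. For a short time independent of the weights in $S$, their errors stay small and their velocities stay bounded. The leader also stays near $x_0(0)$. The hypotheses of Lemma 2 then hold for the reduced system, provided that the tolerance in the theorem is small enough.

For large $V$, the initial conditions with $(z,w/V)\in\operatorname{int}\mathcal K$ form the required open set. The remaining followers may start anywhere inside their bounds.

If all controls stayed bounded up to the escape time, all $\dot z_j$ would be bounded, and the claim in Appendix I would exclude escape. Hence the controls, and with them the weights, are unbounded.

Finally, multiplying $\phi_i$ by a positive constant only rescales $w_i$ in the billiard. We may thus assume that the entries of $\rho_i^*$ lie in $[-\frac12,\frac12]$. Each entry of $\operatorname{artanh}\rho_i^*$ is then a continuous function of $s(x)$ that is constant near $\pm\infty$. Such a function is a uniform limit of constants plus sums of steep tanh steps. A second tanh layer gives the required features. ∎

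## Appendix IV: Proof of Theorem 2

Put $m_i=\rho_i^\top w_i$ and $\Theta=\psi\circ\alpha^{-1}$. Now $\dot z_i=m_i-\alpha(r_i)+g_i$, with $g_i$ bounded on finite intervals.

**Acyclic graphs.** Suppose that the in-neighbors of $i$ have bounded $\dot z_j$. Then

$$\frac d{dt}\Big(\Psi(r_i)+\frac{h_{ii}}2\|w_i\|^2\Big)=\psi(r_i)\big(O(1)-h_{ii}\alpha(r_i)\big)\le C.$$

This bounds $w_i$, $\alpha(r_i)$ and $\dot z_i$ on finite intervals. Induction gives confinement.

**Sufficiency of (4).** Let $\xi=H^{-1}\underline1$ and $\beta(t)=\max_i|\alpha(r_i)|/\xi_i$. At a maximizing index,

$$\mathrm{sgn}(r_i)\,(H\alpha(r))_i\ge\beta\,(H\xi)_i=\beta.$$

Thus $\beta$ cannot reach a level above both $\beta(0)$ and $\sup\|H(m+g)\|_\infty$, because the maximizing $|r_i|$ would be strictly decreasing around the first such time.

With $R(t)=1+\sup_{[0,t]}\|w\|$, it follows that $|\alpha(r_i)|\le CR$. Hence

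$$R(t)\le R(0)+C\int_0^t\Theta(CR).$$

By (4), the solutions of $\dot X=C\Theta(CX)$ are finite at all finite times. Comparison bounds $R$, and therefore $\alpha(r_i)$, on finite intervals.

**Necessity of (4).** Suppose that the integral converges and that $S$ is a strongly connected component with at least two followers. Give all other followers zero features. By the preceding argument, the ancestors have bounded velocities on $[0,1]$, so the reduced system has $|g_i|\le G$ there.

We prescribe $r(t)$ on $S$. This determines the states and $m_i=\dot z_i+\alpha(r_i)-g_i$. Define $E_i$ by $\dot E_i=-\psi(r_i)m_i$. As long as $E_i>0$ and $m_i^2\le2E_i$, the choices

$$w_i=\sqrt{2E_i},\qquad \rho_i(t)=m_i/w_i$$

give a closed-loop solution with scalar features bounded by one.

For large $V$, let $\varrho\in(\frac12,1)$ be the largest number with $\alpha(\varrho)\le V$ and $\psi(\varrho)\le V^2$. Then $\psi(\varrho)=\min(\Theta(V),V^2)$. For $i\in S$, choose $j\in S\setminus\{i\}$, and let $r$ traverse the rectangle

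$$0\ \to\ \varrho\mathbf e_i\ \to\ \varrho\mathbf e_i-\tfrac12\mathbf e_j\ \to\ -\tfrac12\mathbf e_j\ \to\ 0$$

at speed $\kappa V$. By Lemma 1,

$$-\oint\psi(r_i)\,dz_i=\tfrac12(H_S^{-1})_{ij}\,\psi(\varrho)>0.$$

The terms $\alpha(r_i)-g_i$ reduce this gain by at most $6\psi(\varrho)/\kappa$. Every other $E_k$ changes by $O(1)$.

Fix $\kappa$ large, and call one rectangle for each $i\in S$ a *round*. For large $V$, a round lasts $O(1/V)$ and raises every $E_i$ by at least $c\psi(\varrho)$. During the round, $|m_i|\le CV$ and $E_i$ falls by at most $CV^2$. Hence there is a constant $D$ such that $E_i\ge DV^2$ at the start of a round ensures $E_i>0$ and $m_i^2\le2E_i$ throughout it.

Start with $V=2^{k_0}$ and $E_i=DV^2$. Perform $\lceil3DV^2/(c\psi(\varrho))\rceil$ rounds, double $V$, and repeat. The total time is at most

$$C\sum_{k\ge k_0}\Big(\frac{2^k}{\Theta(2^k)}+2^{-k}\Big).$$

This is below one for large $k_0$, because $\Theta$ is nondecreasing and the integral in (4) converges. The weights diverge in this time, so the solution escapes. ∎

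## Appendix V: Proof of Theorem 3

Keep the ancestors on the leader's trajectory with zero weights, so that $r_S=H_Sz_S$. Since $\psi$ is unbounded, there is $\varrho\in(\mu',\mu)$ with $\psi''(\varrho)\ne0$. Let $\mathcal B$ be a ball of small radius $\eta$ about $z^*=\varrho H_S^{-1}\underline1$, on whose closure $\mu'<r_i<\mu$.

**Circulations.** The vectors $\big(\oint\psi(r_i)\,dz_i\big)_{i\in S}$, taken over smooth loops in $\mathcal B$ based at $z^*$, span $\mathbb R^S$. Otherwise $\sum_ip_i\psi(r_i)\,dz_i$ would be exact for some $p\ne0$, and so

$$p_ih_{ij}\psi'(r_i)=p_jh_{ji}\psi'(r_j)\quad\text{on }\mathcal B.$$

Take $i$ with $p_i\ne0$ and an in-neighbor $j\in S$. Differentiation in $r_i$ gives $\psi''(\varrho)=0$, a contradiction. Fix $n=|S|$ loops, constant near their endpoints, whose circulation vectors form an invertible matrix $\mathcal C$.

**Balance.** Choose a closed interval $\mathcal I$, within one period of the leader, on which $\dot x_0^1\ne0$. Divide a closed subinterval $\mathcal I'$ of its interior into slots $(j,k)$, where $1\le j\le n$ and $1\le k\le J$.

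For $a\in[-J,J]^n$, run loop $j$ in slot $(j,k)$, shrunk about $z^*$ by the factor $\min(1,\max(0,|a_j|-k+1))$ and reversed if $a_j<0$. Put $z=z^*$ outside $\mathcal I'$, and extend periodically.

The stable filter gives unique periodic states $x_i$. These determine $m_i=\dot z_i-g_i$, with $g_i$ bounded independently of $a$ and $J$. Over one period,

$$\Big(\int\psi(r_i)m_i\,dt\Big)_{i\in S}=\mathcal Ca+\mathcal R(a),$$

where $\mathcal R$ is continuous and bounded independently of $J$. For large $J$, Brouwer's theorem applied to $-\mathcal C^{-1}\mathcal R$ gives an $a$ for which all these integrals vanish.

For a large constant $C$, the functions $w_i=\big(C-2\int_0^t\psi(r_i)m_i\big)^{1/2}$ are then smooth, positive and periodic. They satisfy (5) with $\rho_i=m_i/w_i$.

**Dependence on the state.** Uniformly in $a$ and $J$, the curve $x_i$ is $O(\eta)$-close to a translate of $x_0$. Also $\dot x_i^1-\dot x_0^1=O(\eta)$ everywhere, because $M\ge2$, and $\dot x_i-\dot x_0=O(\eta)$ outside $\mathcal I'$.

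For small $\eta$, the curve $x_i$ is therefore an immersion that is injective on all time intervals of some fixed length. The periodic orbit of the autonomous leader is embedded, so closeness also separates the remaining pairs of times. Thus $x_i$ is an embedded circle, and $m_i/w_i$ extends from it to a smooth, compactly supported function $\rho_i(x)$. ∎
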